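# Nested Projections without a Common Fixed Point: Sharp Least-Squares Bounds and a Reversibility Criterion

Claude

*Autonomous unpublished manuscript*

We determine how good the limit of the viscosity scheme of Liu, Zeng, and Huang can be when its nonexpansive mappings are projections onto convex sets with no common point. If the nesting weights are at most $\sigma<1$ and the associated weighted sum of squared distances is finite, every fixed point of the nested mapping minimizes this sum up to the factor $1/(1-\sigma)$. Lines in $\mathbb R^3$ show that the factor is sharp, however the distances are weighted. We then treat every projection system coupled by a finite irreducible stochastic matrix. In dimension at least two, its solutions are the minimizers of a function independent of the sets if and only if the matrix is reversible. In dimension at least three, we find the exact best factor within which they minimize a function of quadratic growth. These results extend and quantify the theorem of Baillon, Combettes, and Cominetti on periodic projections.

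## 1. Introduction

Throughout, $H$ is a real Hilbert space and $C\subset H$ is nonempty, closed, and convex. We write $P_K$ for the metric projection onto $K$ and $F(T)$ for the fixed point set of $T$. Given nonexpansive mappings $T_k:C\to C$ and weights $\pi_k\in(0,1)$, put

$$U_{n,n+1}=I,\qquad U_{n,k}=\pi_kT_kU_{n,k+1}+(1-\pi_k)I\quad(1\le k\le n),\qquad S_n=U_{n,1}. \tag{1.1}$$

The pointwise limit $S=\lim_nS_n$, when it exists, is known as the $W$-mapping or $S$-mapping of the family. For $\Phi:C\times C\to\mathbb R$ and $\Psi,A:C\to H$, let

$$\begin{aligned}\Omega&=\{u\in C:\Phi(u,v)+\langle\Psi u,v-u\rangle\ge0\ \ \forall v\in C\},\\ \mathrm{VI}(A,C)&=\{u\in C:\langle Au,v-u\rangle\ge0\ \ \forall v\in C\}.\end{aligned} \tag{1.2}$$

In 2001, Shimoji and Takahashi [1] proved that $S$ exists and $F(S)=\bigcap_kF(T_k)$, provided that this intersection is nonempty and $\pi_k\le\sigma<1$. Yao et al. [2] combined (1.1) with an equilibrium problem. In 2009, Liu, Zeng, and Huang [3] proved strong convergence of the scheme

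$$\begin{gathered}u_n\in C,\qquad\Phi(u_n,v)+\langle\Psi x_n,v-u_n\rangle+\frac1{r_n}\langle v-u_n,u_n-x_n\rangle\ge0\quad\forall v\in C,\\ y_n=P_C(u_n-\lambda_nAu_n),\qquad x_{n+1}=\alpha_nf(x_n)+\beta_nx_n+\gamma_nS_ny_n\end{gathered} \tag{1.3}$$

to a point of $\bigcap_kF(T_k)\cap\Omega\cap\mathrm{VI}(A,C)$. Recently, Sulaver [4] showed for a related scheme that arbitrary weights in $(0,1)$ may be used. All of these results assume a common fixed point.

For other projection methods, inconsistent constraints have a long history. Alternating projections onto two sets seek a nearest pair [5], and averaged projections seek a least-squares solution [6]. Periodic projections onto $m$ sets, one of them bounded, converge weakly to a cycle [7]. In 2012, Baillon, Combettes, and Cominetti [8] proved that, for $m\ge3$ and $\dim H\ge2$, no function on $H^m$ has these cycles as its minimizers on $C_1\times\cdots\times C_m$ for all choices of the sets. Cominetti et al. [9] later showed that under-relaxed cycles need not converge as the relaxation parameter vanishes.

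In this paper, we ask how much of the theorem of [3] survives when $T_k=P_{C_k}$ and $\bigcap_kC_k$ may be empty. Put

$$\Lambda_0=1,\qquad\Lambda_k=\pi_1\cdots\pi_k,\qquad D(x)=\sum_{k\ge1}\Lambda_k\operatorname{dist}(x,C_k)^2. \tag{1.4}$$

If $D$ is finite and $\pi_k\le\sigma<1$, every fixed point of $S$ minimizes $D$ up to the factor $1/(1-\sigma)$ (Theorem 3.1). For $\pi_k\equiv\sigma$, no better guarantee is possible. There are examples in $\mathbb R^3$ in which one point reduces the distance from the limit of (1.3) to every violated set by a factor arbitrarily close to $\sqrt{1-\sigma}$ (Theorem 3.4). We also characterize the weight sequences that admit some finite factor (Corollary 3.5).

The loss has a general cause. The fixed points of $S_m$, like those of periodic and averaged projections, are described by a system

$$p_j=P_{C_j}\Big(\sum_{k=1}^mq_{jk}p_k\Big),\qquad j=1,\dots,m, \tag{1.5}$$

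with an irreducible stochastic matrix $Q=(q_{jk})$. Such systems also occur in constrained consensus [10]. For $\dim H\ge2$, we prove that (1.5) has a variational characterization exactly when $Q$ is reversible (Theorem 3.2). For $\dim H\ge3$, we compute the best approximate characterization among all functions of quadratic growth (Theorem 3.3). The theorem of [8] is the case of Theorem 3.2 in which $Q$ is a cyclic permutation.

## 2. Preliminaries

Whenever (1.3) is used, we assume that $x_1\in C$ and that the following conditions hold.

(A1) For $u,v,w\in C$, we have $\Phi(u,u)=0$, $\Phi(u,v)+\Phi(v,u)\le0$, and $\lim_{t\downarrow0}\Phi(tw+(1-t)u,v)\le\Phi(u,v)$. Each $\Phi(u,\cdot)$ is convex and lower semicontinuous.

(A2) $\Psi$ and $A$ are inverse-strongly monotone with constants $\phi>0$ and $\varrho>0$, and $f:C\to C$ is a contraction with constant $\alpha\in[0,1)$.

(A3) The numbers $\alpha_n,\beta_n,\gamma_n\in[0,1]$ have sum $1$, $\alpha_n\to0$, $\sum_n\alpha_n=\infty$, and $0<\liminf\beta_n\le\limsup\beta_n<1$.

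(A4) $\{\lambda_n\}$ and $\{r_n\}$ lie in compact subintervals of $(0,2\varrho)$ and $(0,2\phi)$, respectively, and $\lambda_{n+1}-\lambda_n\to0$, $r_{n+1}-r_n\to0$.

Under these conditions, the mapping that sends $x_n$ to $y_n$ is nonexpansive for each $n$; see [3].

**Lemma 2.1** (see [3, Theorem 3.1]). *Let the $T_k$ be nonexpansive and $\sup_k\pi_k<1$. If $\Gamma=\bigcap_kF(T_k)\cap\Omega\cap\mathrm{VI}(A,C)\ne\emptyset$, then $\{x_n\}$ and $\{y_n\}$ converge strongly to the unique point $z_0=P_\Gamma f(z_0)$.*

**Lemma 2.2** (see [11]). *Let $a_n\ge0$ satisfy $a_{n+1}\le(1-t_n)a_n+\delta_n$, where $t_n\in[0,1]$, $\sum t_n=\infty$, and $\sum|\delta_n|<\infty$. Then $a_n\to0$.*

Let $m\ge2$, let $Q$ be an irreducible stochastic $m\times m$ matrix, and put $L=I-Q$. Fix a positive row vector $\nu$ with $\nu Q=\nu$. The matrix $Q$ is *reversible* if $\nu_jq_{jk}=\nu_kq_{kj}$ for all $j,k$.

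For nonempty closed convex sets $C_1,\dots,C_m\subset H$, we call a solution $p\in H^m$ of (1.5) a *$Q$-cycle*. By the characterization of projections, $p\in\prod_jC_j$ is a $Q$-cycle if and only if

$$\langle(Lp)_j,c_j-p_j\rangle\ge0\qquad\forall c_j\in C_j,\quad j=1,\dots,m. \tag{2.1}$$

We identify $\mathbb C$ with the Euclidean plane. For $p\in H^m$ and $u,v\in\mathbb C^m$, define

$$\mathcal E(p)=\sum_j\nu_j\langle(Lp)_j,p_j\rangle=\frac12\sum_{j,k}\nu_jq_{jk}\|p_j-p_k\|^2,\qquad\mathcal B(u,v)=\sum_j\nu_j(Lu)_j\overline{v_j}. \tag{2.2}$$

Since $L\mathbf 1=0$ and $\nu L=0$, the form $\mathcal B$ is well defined on $V=\mathbb C^m/\mathbb C\mathbf 1$. By irreducibility, $\operatorname{Re}\mathcal B(v,v)=\mathcal E(v)>0$ for nonconstant $v$. Set

$$\tau=\tau(Q)=\max_{v\text{ nonconstant}}\frac{|\operatorname{Im}\mathcal B(v,v)|}{\mathcal E(v)}. \tag{2.3}$$

Then $\tau=0$ if and only if $\mathcal B$ is Hermitian, that is, if and only if $Q$ is reversible.

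**Lemma 2.3** (Kolmogorov's criterion, see [12]). *$Q$ is reversible if and only if $q_{k_1k_2}q_{k_2k_3}\cdots q_{k_sk_1}=q_{k_1k_s}\cdots q_{k_3k_2}q_{k_2k_1}$ for all finite sequences $k_1,\dots,k_s$.*

The next estimate is the standard one for nonsymmetric variational inequalities. Its constant is the measure of asymmetry used by Perakis [13] to bound the price of anarchy.

**Lemma 2.4.** *If $p$ is a $Q$-cycle, then $\mathcal E(p)\le(1+\tau^2)\mathcal E(c)$ for every $c\in\prod_jC_j$. Two $Q$-cycles of the same sets differ by a constant tuple.*

*Proof.* Give $V$ the inner product $\mathcal B_0$, the Hermitian part of $\mathcal B$. Then $\mathcal B(u,v)=\mathcal B_0((I+iJ)u,v)$, where $J$ is self-adjoint and $\|J\|=\tau$. Hence $|\mathcal B(u,v)|^2\le(1+\tau^2)\mathcal E(u)\mathcal E(v)$. Apply this to the coordinates of $p$ and $c$ in an orthonormal basis. By (2.1) and the Cauchy–Schwarz inequality,

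$$\mathcal E(p)\le\sum_j\nu_j\langle(Lp)_j,c_j\rangle\le\sqrt{(1+\tau^2)\mathcal E(p)\mathcal E(c)}.$$

If $p'$ is another $Q$-cycle, adding the two sets of inequalities (2.1) with weights $\nu_j$ gives $\mathcal E(p-p')\le0$. □

We next put (1.1) into this framework. Let $Q_m$ be the stochastic matrix whose nonzero entries are

$$q_{k,k+1}=\pi_{k+1},\qquad q_{k,1}=1-\pi_{k+1}\quad(1\le k<m),\qquad q_{m,1}=1. \tag{2.4}$$

It is irreducible, and we may take $\nu_k=\Lambda_k$.

For $m\ge3$, let $w_m$ be the largest eigenvalue of the symmetric tridiagonal matrix with zero diagonal and off-diagonal entries $\frac12\sqrt{\pi_3},\dots,\frac12\sqrt{\pi_m}$. If these weights all equal $\sigma$, then $w_m=\sqrt\sigma\cos(\pi/m)$. In general, $0<w_m\le\cos(\pi/m)$.

**Lemma 2.5.** *Let $T_k=P_{C_k}$ and $m\ge3$. The fixed points of $S_m$ are exactly the first components of the $Q_m$-cycles. Moreover,*

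$$1+\tau(Q_m)^2=\frac1{1-w_m^2}, \tag{2.5}$$

*and the maximum in (2.3) is attained at a vector $v$ with $v_1=0$ and $v_k\ne0$ for all $k\ge2$.*

*Proof.* Given $x$, put $p_k=P_{C_k}U_{m,k+1}x$. These points are determined by the backward recursion

$$p_m=P_{C_m}x,\qquad p_k=P_{C_k}\big(\pi_{k+1}p_{k+1}+(1-\pi_{k+1})x\big).$$

Also, $S_mx=x$ if and only if $p_1=x$. This proves the first assertion.

For the second, normalize $v$ so that $v_1=0$ and $\sum_k|\xi_k|^2=1$, where $\xi_k=\sqrt{\Lambda_k}\,v_k$. Then

$$\mathcal B(v,v)=1-\sum_{k=2}^{m-1}\sqrt{\pi_{k+1}}\,\xi_{k+1}\overline{\xi_k}.$$

The sum has modulus at most $w_m$. It equals $e^{i\theta}w_m$ when $\xi_k=e^{ik\theta}\hat\xi_k$, where $(\hat\xi_2,\dots,\hat\xi_m)$ is the positive unit Perron vector of the tridiagonal matrix. On the disc $|\zeta-1|\le w_m$, the maximum of $|\operatorname{Im}\zeta|/\operatorname{Re}\zeta$ is $w_m/\sqrt{1-w_m^2}$, and it is attained on the boundary. □

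## 3. Main Results

We begin with what remains true for (1.3). The condition

$$\sup_{k\ge1}\ \pi_{k+1}\pi_{k+2}\cdots\pi_{k+\ell}<1\qquad\text{for some }\ell\ge1 \tag{3.1}$$

holds in particular when $\sup_k\pi_k<1$. Put $\rho_j=\sup_{k\ge1}(\Lambda_{k+j}/\Lambda_k)^{1/2}$ and $M=\sum_{j\ge0}\rho_j$. We have $\rho_{j+j'}\le\rho_j\rho_{j'}$, $\rho_j\le1$, and $\Lambda_{j+1}\le\rho_j^2$. Thus, under (3.1), both $\rho_j$ and $\Lambda_j$ decay geometrically, and $M<\infty$.

**Theorem 3.1.** *Let $C_k\subset C$ be nonempty closed convex sets and let $T_k=P_{C_k}$. Suppose that (3.1) holds and that $D$ is finite at some point. Then the following hold.*

(a) *$S=\lim_nS_n$ exists on $C$ and is nonexpansive. If $C_1$ is bounded, then $F(S)\ne\emptyset$.*

(b) *If $\Gamma=F(S)\cap\Omega\cap\mathrm{VI}(A,C)\neq\emptyset$, then the sequence $\{x_n\}$ in (1.3) converges strongly to $z_0=P_\Gamma f(z_0)$.*

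(c) *Every $x\in F(S)$ satisfies $D(x)\le4M^2\inf_HD$. If $\pi_k\le\sigma<1$ for all $k$, then*

$$D(x)\le\frac1{1-\sigma}\,\inf_HD. \tag{3.2}$$

*Proof.* (a) By Minkowski's inequality, $\sqrt D$ is finite and Lipschitz on $H$. For $k\le n$, nonexpansiveness gives

$$\|U_{n,k}x-U_{n-1,k}x\|\le\frac{\Lambda_n}{\Lambda_{k-1}}\operatorname{dist}(x,C_n)\le\frac{\sqrt{\Lambda_nD(x)}}{\Lambda_{k-1}}. \tag{3.3}$$

Hence $U_k=\lim_nU_{n,k}$ exists, is nonexpansive, and satisfies $U_k=\pi_kT_kU_{k+1}+(1-\pi_k)I$. For $S=U_1$, we get

$$\|S_nx-Sx\|\le\eta_n\sqrt{D(x)},\qquad\eta_n=\sum_{j>n}\sqrt{\Lambda_j},\qquad\sum_n\eta_n<\infty. \tag{3.4}$$

We have $F(S)=F(T_1U_2)$, and $T_1U_2$ maps $C_1$ into itself. When $C_1$ is bounded, the Browder–Göhde–Kirk theorem [14] provides a fixed point.

(b) Let $x_n',y_n'$ be generated by (1.3) with $S$ in place of $S_n$. This is the scheme for the family $T_1U_2,I,I,\dots$ with all weights equal to $\pi_1$. By Lemma 2.1, $x_n'\to z_0$ and $y_n'\to z_0$. From (3.4),

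$$\|x_{n+1}-x_{n+1}'\|\le\big(1-(1-\alpha)\alpha_n\big)\|x_n-x_n'\|+\eta_n\sqrt{D(y_n')}.$$

Lemma 2.2 now yields $x_n\to z_0$.

(c) Let $x\in F(S)$. Put $h_k=T_kU_{k+1}x-x$ and $\xi_k=\sqrt{\Lambda_k}\,h_k$. Then $h_1=0$ and $U_kx-x=\pi_kh_k$. Summing the first inequality in (3.3) over $n\ge k$ gives

$$\|\xi_k\|\le\sum_{j\ge0}\rho_j\sqrt{\Lambda_{k+j}}\operatorname{dist}(x,C_{k+j}).$$

Therefore $\xi\in\ell^2(H)$. Since $x+h_k\in C_k$, we also have $D(x)\le\|\xi\|^2$.

Fix $z\in H$, and put $c_k=P_{C_k}z$ and $e_k=\sqrt{\Lambda_k}(c_k-z)$, so that $\|e\|^2=D(z)$. As $x+h_k=P_{C_k}(x+\pi_{k+1}h_{k+1})$,

$$\big\langle h_k-\pi_{k+1}h_{k+1},\ (c_k-z)+(z-x)-h_k\big\rangle\ge0. \tag{3.5}$$

Multiply by $\Lambda_k$ and sum over $k$. All the series converge absolutely. The terms containing $z-x$ cancel, because $\sum_k(\Lambda_kh_k-\Lambda_{k+1}h_{k+1})=\Lambda_1h_1=0$.

Define $(N\xi)_k=\sqrt{\pi_{k+1}}\,\xi_{k+1}$ and $B=I-N$. We have shown that $\langle B\xi,\xi\rangle\le\langle B\xi,e\rangle$. Consequently,

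$$\|\xi\|^2-\|N\xi\|^2+\|B\xi\|^2=2\langle B\xi,\xi\rangle\le2\|B\xi\|\,\|e\|. \tag{3.6}$$

Since $\|N\|\le1$, this gives $\|B\xi\|\le2\|e\|$. Since $\|N^j\|\le\rho_j$, we have $\|B^{-1}\|\le M$, and so $\|\xi\|\le2M\|e\|$.

Inequality (3.6) also gives $\|\xi\|^2-\|N\xi\|^2\le\|e\|^2$. If $\pi_k\le\sigma$, then $\|N\xi\|^2\le\sigma\|\xi\|^2$, and (3.2) follows. □

One might hope that some other objective is minimized exactly. The next theorem decides this for every system (1.5). It assumes no regularity of the objective.

**Theorem 3.2.** *Let $\dim H\ge2$, and let $Q$ be an irreducible stochastic matrix of order $m\ge2$. The following are equivalent.*

(i) *$Q$ is reversible.*

(ii) *There is a function $\Theta:H^m\to\mathbb R$ such that, for all nonempty closed convex sets $C_1,\dots,C_m$, the $Q$-cycles are exactly the minimizers of $\Theta$ on $\prod_jC_j$.*

(iii) *There is a function with this property for all families consisting of one segment and $m-1$ points.*

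*Proof.* If $Q$ is reversible, the convex function $\mathcal E$ has partial gradients $2\nu_j(Lp)_j$. Then (2.1) is its optimality condition, which proves (ii). Clearly (ii) implies (iii).

Assume (iii). Replace $q_{jk}$ by $q_{jk}/(1-q_{jj})$ for $k\ne j$, and replace $q_{jj}$ by $0$. This multiplies the rows of $L$ by positive numbers, so it changes neither the $Q$-cycles nor reversibility. We may therefore assume $q_{jj}=0$. We restrict $\Theta$ to $\mathbb C^m$, using a fixed plane in $H$.

*Step 1: moving one point.* This step is the spiral argument of [8]. Fix $j$ and the points $p_k$ for $k\ne j$. Put $a=\sum_{k\ne j}q_{jk}p_k$, and let $\varphi(\xi)$ be the value of $\Theta$ when $p_j=a+\xi$.

Suppose that $\xi\ne\xi'$ and $\langle\xi,\xi'-\xi\rangle\ge0$. For $C_j=[a+\xi,a+\xi']$ and $C_k=\{p_k\}$, the only $Q$-cycle has $p_j=a+\xi$. Hence $\varphi(\xi)<\varphi(\xi')$.

We claim that

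$$|\xi|<|\xi'|\quad\Longrightarrow\quad\varphi(\xi)<\varphi(\xi'). \tag{3.7}$$

The case $\xi=0$ has just been proved. Otherwise, write $\xi'=\rho e^{i\theta}\xi$ with $\rho>1$, and set $\xi_l=\rho^{l/n}e^{il\theta/n}\xi$ for $0\le l\le n$. For large $n$,

$$\langle\xi_l,\xi_{l+1}-\xi_l\rangle=|\xi_l|^2\big(\rho^{1/n}\cos(\theta/n)-1\big)>0.$$

Thus $\varphi(\xi_0)<\cdots<\varphi(\xi_n)$, which proves (3.7).

*Step 2: a restriction on eigenvalues.* Let $E_j$ be the $j$th diagonal matrix unit, and put

$$R_j(\zeta)=I+(\zeta-1)E_jL,\qquad\zeta\in\mathbb C. \tag{3.8}$$

This matrix replaces $p_j$ by $a+\zeta(p_j-a)$ and keeps the other coordinates. It fixes $\mathbf 1$ and has determinant $\zeta$. Also, $R_j(\zeta)R_j(\zeta')=R_j(\zeta\zeta')$ and $R_j(1)=I$.

By (3.7), if $|\zeta|<1$, then either $R_j(\zeta)p=p$ or $\Theta(R_j(\zeta)p)<\Theta(p)$. Let $G$ be a finite product of such matrices, with all parameters in the open unit disc. Then no root of unity $\omega\ne1$ is an eigenvalue of $G$. Indeed, if $Gp=\omega p$ with $p\ne0$ and $\omega^n=1$, then

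$$\Theta(p)=\Theta(G^np)\le\Theta(Gp)<\Theta(p),$$

which is impossible.

*Step 3: parameters on the unit circle.* Fix indices $k_1,\dots,k_s$ and numbers $\zeta_1,\dots,\zeta_s$ of modulus $1$. We show that every eigenvalue of

$$G=R_{k_1}(\zeta_1)\cdots R_{k_s}(\zeta_s)$$

has modulus $1$.

By irreducibility, the indices can be listed as $j_1=1,j_2,\dots,j_m$ so that each $l\ge2$ has some $l'<l$ with $q_{j_lj_{l'}}>0$. For $t\in\mathbb C$, define

$$G(t)=R_{k_1}(t\zeta_1)\cdots R_{k_s}(t\zeta_s)\,R_{j_m}(t)\cdots R_{j_2}(t). \tag{3.9}$$

Then $G(1)=G$. Each $R_j(0)$ is stochastic. By the choice of the list, $R_{j_m}(0)\cdots R_{j_2}(0)$ has a positive first column, and hence so does $G(0)$. Therefore $G(0)$ strictly contracts the norm $\max_{j,k}|p_j-p_k|$ on $V$.

Let $\chi(t,\omega)$ be the determinant of $\omega I-G(t)$ acting on $V$. It is a polynomial, and $\chi(0,\omega)\ne0$ for $|\omega|=1$. By Step 2, $\chi(\cdot,\omega)$ has no zero in $|t|<1$ when $\omega\ne1$ is a root of unity. Such $\omega$ are dense in the unit circle, so Hurwitz's theorem gives the same conclusion for every $|\omega|=1$.

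The spectral radius of $G(t)$ on $V$ is continuous in $t$. It is less than $1$ at $t=0$, and it never equals $1$ for $0\le t<1$. It is therefore at most $1$ at $t=1$. The remaining eigenvalue of $G$ on $\mathbb C^m$ is $1$, and $|\det G|=1$. Hence all eigenvalues of $G$ have modulus $1$.

*Step 4: traces.* Step 3 gives $\operatorname{tr}G=\overline{\operatorname{tr}G^{-1}}$. Since $L$ is real and $R_j(\zeta)^{-1}=R_j(\bar\zeta)$ for $|\zeta|=1$, this reads

$$\operatorname{tr}\big(R_{k_1}(\zeta_1)\cdots R_{k_s}(\zeta_s)\big)=\operatorname{tr}\big(R_{k_s}(\zeta_s)\cdots R_{k_1}(\zeta_1)\big). \tag{3.10}$$

The two sides are polynomials that agree on the torus, so they are identical. Comparing the coefficients of $\zeta_1\cdots\zeta_s$, we obtain

$$L_{k_1k_2}L_{k_2k_3}\cdots L_{k_sk_1}=L_{k_1k_s}\cdots L_{k_3k_2}L_{k_2k_1}.$$

When cyclically consecutive indices are distinct, this is the identity in Lemma 2.3. Otherwise, both sides of that identity vanish because $q_{jj}=0$. Hence $Q$ is reversible. □

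We now measure the failure of Theorem 3.2(ii). Put $\delta(p)=\max_{j,k}\|p_j-p_k\|$. A function $\Theta:H^m\to\mathbb R$ has *quadratic growth* if

$$a\,\delta(p)^2\le\Theta(p)\le b\,\delta(p)^2\qquad\forall p\in H^m$$

for some $0<a\le b$. A normalization of this kind is needed, since taking a root of $\Theta$ changes all ratios.

Let $K(\Theta)\in[1,\infty]$ be the least constant such that $\Theta(p)\le K(\Theta)\Theta(c)$ whenever $p$ is a $Q$-cycle of some family and $c\in\prod_jC_j$.

**Theorem 3.3.** *Let $\dim H\ge3$, and let $Q$ be an irreducible stochastic matrix of order $m\ge2$. Then*

$$\min\{K(\Theta):\Theta\text{ has quadratic growth}\}=1+\tau(Q)^2, \tag{3.11}$$

*and the minimum is attained at $\Theta=\mathcal E$.*

*Proof.* By irreducibility, $\mathcal E$ has quadratic growth. Lemma 2.4 gives $K(\mathcal E)\le1+\tau^2$. It remains to prove the lower bound when $\tau>0$.

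Choose a maximizer $v$ in (2.3). After conjugating it if necessary, we have $\mathcal B(v,v)=(1+i\tau)\mathcal E(v)$. Put

$$\mu=\frac1{1-i\tau},\qquad s_j=\langle(Lv)_j,(\mu-1)v_j\rangle. \tag{3.12}$$

Then $|\mu|^{-2}=1+\tau^2$ and $\mathcal B(v,\mu v)=\mathcal E(v)$. Therefore $\sum_j\nu_js_j=0$.

Condition (2.1) requires a separate inequality for each $j$, and a third coordinate supplies these. By irreducibility, the range of $L$ on $\mathbb R^m$ is $\{s:\sum_j\nu_js_j=0\}$. So there is $g\in\mathbb R^m$ with $Lg=-s$. For $\varepsilon>0$ and $n\ge0$, define points of $\mathbb C\times\mathbb R\subset H$ by

$$p_j^{(n)}=\Big(\mu^nv_j,\ \ \varepsilon g_j+\frac1\varepsilon\sum_{0\le l<n}|\mu|^{2l}\Big). \tag{3.13}$$

Then

$$(Lp^{(n)})_j=\big(\mu^n(Lv)_j,\,-\varepsilon s_j\big),\qquad p_j^{(n+1)}-p_j^{(n)}=\big(\mu^n(\mu-1)v_j,\ |\mu|^{2n}/\varepsilon\big). \tag{3.14}$$

The inner product of these two vectors is $|\mu|^{2n}s_j-|\mu|^{2n}s_j=0$. By (2.1), $p^{(n)}$ is a $Q$-cycle of the lines joining $p_j^{(n)}$ to $p_j^{(n+1)}$.

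Let $\Theta$ have quadratic growth, with $K=K(\Theta)<\infty$. Then $\Theta(p^{(n)})\le K\Theta(p^{(n+1)})$ for each $n$, and so

$$a\,\delta(v)^2\le\Theta(p^{(0)})\le K^n\Theta(p^{(n)})\le K^nb\big(|\mu|^{2n}\delta(v)^2+\varepsilon^2\delta(g)^2\big).$$

Let $\varepsilon\to0$, take $n$th roots, and let $n\to\infty$. We obtain $K\ge|\mu|^{-2}=1+\tau^2$. □

The same lines give a lower bound for (1.3) that refers to no objective at all.

**Theorem 3.4.** *Let $\pi_k\in(0,1)$ be arbitrary, $m\ge3$, and $\kappa>\sqrt{1-w_m^2}$. There are lines $C_1,\dots,C_m$ in $H=C=\mathbb R^3$ with the following properties, where $C_k=H$ for $k>m$ and $T_k=P_{C_k}$.*

(a) *$S$ has exactly one fixed point $x$, and $x\in C_1$. With $\Phi=0$ and $\Psi=A=0$, the scheme (1.3) converges to $x$ for every starting point, contraction, and parameter choice satisfying (A2)–(A4).*

(b) *There is $z\in C_1$ such that*

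$$\operatorname{dist}(z,C_k)<\kappa\operatorname{dist}(x,C_k),\qquad k=2,\dots,m. \tag{3.15}$$

*Proof.* Apply the construction (3.13) to $Q_m$, with $v$ as in Lemma 2.5. Then $|\mu|=\sqrt{1-w_m^2}$. Let $C_k$ be the line through $p_k^{(0)}$ and $p_k^{(1)}$, and put $x=p_1^{(0)}$ and $z=p_1^{(1)}$.

By Lemma 2.4, any other $Q_m$-cycle is a translate of $p^{(0)}$ by a vector parallel to every $C_k$. The directions $((\mu-1)v_k,1/\varepsilon)$ are not all parallel, so $p^{(0)}$ is the only $Q_m$-cycle. Since $S_n=S_m$ for $n\ge m$, Lemma 2.5 gives $F(S)=\{x\}$.

None of the mappings $S_n$ depends on the weights $\pi_k$ with $k>m$. We may thus change those weights so that (3.1) holds, and (a) follows from Theorem 3.1(b).

As $\varepsilon\to0$, we have $x\to0$ and $p_k^{(0)}\to(v_k,0)$, while the direction of $C_k$ tends to $(0,1)$. Hence $\operatorname{dist}(x,C_k)\to|v_k|$, which is positive for $k\ge2$. On the other hand,

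$$\operatorname{dist}(z,C_k)\le\|p_k^{(1)}-p_1^{(1)}\|\longrightarrow|\mu|\,|v_k|.$$

Since $|\mu|<\kappa$, inequality (3.15) holds for small $\varepsilon$. □

We record two consequences.

**Corollary 3.5.** *Let $C=H$ and $\dim H\ge3$.*

(a) *For $\pi_k\equiv\sigma\in(0,1)$, the factor $1/(1-\sigma)$ in (3.2) is best possible. It cannot be lowered by replacing the coefficients $\Lambda_k$ in $D$ with any other positive numbers.*

(b) *For a sequence $\{\pi_k\}\subset(0,1)$, condition (3.1) holds if and only if there is $K<\infty$ such that $D(x)\le K\inf_HD$ for all $x\in F(S)$ and all families of nonempty closed convex sets for which $D$ is finite and $S$ exists.*

*Proof.* The examples of Theorem 3.4 and their proofs carry over to any $H$ containing $\mathbb R^3$. In them, $0<D(x)$ and $D(z)<\kappa^2D(x)$ for every choice of positive coefficients. Any valid factor is therefore at least $1/(1-w_m^2)$ for all $m\ge3$. In (a), $w_m^2=\sigma\cos^2(\pi/m)\to\sigma$.

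In (b), condition (3.1) is sufficient by Theorem 3.1. Suppose that it fails. Then, for each $\sigma<1$ and each $\ell$, there are $\ell$ consecutive weights of index at least $3$ that exceed $\sigma$. Test the tridiagonal matrix on the indicator vector of the corresponding $\ell+1$ coordinates. This gives $w_m\ge\sqrt\sigma\,\ell/(\ell+1)$ for large $m$. Hence $w_m\to1$, and no finite $K$ exists. □

**Corollary 3.6.** *Let $m\ge3$ and $0<t\le1$. Consider the $Q_m$-cycles associated with $S_m$, and the tuples $p$ arising from the relaxed periodic projection cycles*

$$p_j=P_{C_j}z_{j-1},\qquad z_j=(1-t)z_{j-1}+tp_j\qquad(j\in\mathbb Z/m\mathbb Z). \tag{3.16}$$

*If $\dim H\ge2$, neither system has a variational characterization in the sense of Theorem 3.2(ii). If $\dim H\ge3$, their optimal factors (3.11) are, respectively,*

$$\frac1{1-w_m^2}\qquad\text{and}\qquad1+\Big(\frac t{2-t}\Big)^2\cot^2\frac\pi m. \tag{3.17}$$

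*In particular, ordinary periodic projections have the factor $1/\sin^2(\pi/m)$.*

*Proof.* The first value is (2.5). With $(Zz)_j=z_{j-1}$, system (3.16) is (1.5) for the irreducible stochastic circulant $Q=tZ(I-(1-t)Z)^{-1}$. The reciprocals of the nonzero eigenvalues of $L$ are

$$\frac{1-(1-t)\omega}{1-\omega}=1-\frac t2+\frac{it}2\cot\frac{\pi l}m,\qquad\omega=e^{2\pi il/m},\quad1\le l<m.$$

Since $L$ is normal and $\nu$ is constant, $\tau=\frac t{2-t}\cot\frac\pi m$. In both cases $\tau>0$, so Theorems 3.2 and 3.3 apply. □

*Remark 3.7.* Theorem 3.1(c) does not extend from projections to firmly nonexpansive mappings, with residuals in place of distances. On $H=\mathbb C$, take $s>0$ and

$$T_1x=\frac x{1+i\pi_2s},\qquad T_2x=1+\frac{x-1}{1-is},\qquad T_k=I\quad(k\ge3).$$

These are resolvents of monotone operators. The only fixed point of $S$ is $x=-i/s$, and $|x-T_2x|=1$. At $z=0$, however, $T_1z=z$ and $|z-T_2z|\le s$. The ratio of the weighted sums of squared residuals is thus at least $s^{-2}$.

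*Remark 3.8.* The results above relate to earlier work as follows.

(1) For projections, Theorem 3.1 weakens the hypothesis of [3] from $\bigcap_kC_k\cap\Omega\cap\mathrm{VI}(A,C)\ne\emptyset$ to $F(S)\cap\Omega\cap\mathrm{VI}(A,C)\ne\emptyset$ with $D$ finite. When the sets meet, part (c) recovers $F(S)=\bigcap_kC_k$. Estimate (3.6) is a counterpart, for inconsistent sets, of the descent inequality in [4].

(2) By [4], consistent problems require no upper bound on the weights. Corollary 3.5 shows that (3.1) is exactly what a least-squares guarantee requires in the inconsistent case.

(3) Theorem 3.2 replaces the single matrix treated in [8] by a classification of all finite irreducible stochastic matrices. Its Step 1 comes from [8]. The use of improvement cycles as an obstruction to potentials goes back to Monderer and Shapley [15], and Ewerhart [16] derived related necessary conditions for ordinal potentials of smooth games.

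(4) The upper bound in Theorem 3.3 is of a familiar type [13]. The contribution is the matching lower bound for every objective of quadratic growth, including nonconvex and discontinuous ones. We make no claim about Theorem 3.2 in dimension one or about equality in (3.11) in dimension below three.
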